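# MEAN FIELD CONTROL WITH LIPSCHITZ KERNELS: THE MASTER EQUATION WITH COMMON NOISE AND NONDEGENERATE LOCAL NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean field control problem with common noise studied by Bensoussan, Graber and Yam. We assume that the local noise is nondegenerate, that the Lagrangian is smooth and uniformly convex in the control, and that the mean field costs have three functional derivatives which are only Lipschitz in the space variables. The Bellman equation then has a classical solution if and only if the cost grows quadratically away from its minimum, in the 1-Wasserstein distance between conditional laws. In that case the master equation also has a unique classical solution. The condition holds under the semiconvexity and horizon assumptions of those authors, and on every horizon for costs that are convex along segments of measures. Degenerate local noise and mean field costs of quadratic growth are not covered.

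## 1. INTRODUCTION

In mean field control, a planner steers a population whose members are each subject to a local noise. When they also share a common noise, the state is their conditional law given that noise. The value function should solve a second-order Bellman equation on the Wasserstein space, and its functional derivative should solve the master equation. We ask what the data must satisfy for both equations to hold in the classical sense.

Bensoussan, Graber and Yam [2] approach this question by control on Hilbert spaces. They solve the Bellman equation [2, Theorem 7.5] for semiconvex costs with bounded, continuous second derivatives in space, under a restriction on the horizon. They reach the master equation [2, Section 8] by assuming third derivatives as well. The other global classical results known to us also require costs that are several times differentiable in space. This is so under Lasry–Lions monotonicity [6, 9, 10] and under displacement convexity or monotonicity [1, 3, 14, 15, 17].

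For less regular data, weaker notions of solution are developed in [18, 19]. Święch and Wessels [20] prove $C^{1,1}$ regularity for convex $C^{1,1}$ data. Djete and Martini [12] discuss classical solutions with common noise when the horizon or the data are small. None of these results gives a global classical solution of the master equation for a cost as simple as
$$F(m)=\iint|x-y|\,dm(x)\,dm(y).\tag{1.1}$$
This cost is displacement convex, but it is concave along segments of measures and its kernel is not differentiable.

In this paper the local noise is nondegenerate, the Lagrangian is of class $C^3$ and uniformly convex in the control, and the mean field costs have three functional derivatives that are Lipschitz in space. Section 4.2 gives the precise assumptions. In this setting we improve the results of [2] in three ways.

1. No spatial differentiability of the mean field costs is required. The value function still has every derivative that occurs in the Bellman equation and in the scalar master equation.
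2. Semiconvexity and the restriction on the horizon are replaced by a quadratic growth condition which is necessary and sufficient for classical solvability of the Bellman equation (Theorem 7.1). It contains both the regime of [2] and the Lasry–Lions regime (Corollary 7.2).
3. Under that condition the master equation has exactly one classical solution (Theorem 8.1).

Our results do not contain those of [2], which allow degenerate local noise and mean field costs of quadratic growth. Section 8.3 shows that nondegeneracy cannot be dropped for costs like (1.1). We have not treated quadratic growth. We also ask for uniform continuity of the highest derivatives, where [2] asks for continuity.

Several ingredients are known. Extending a short time solution by an a priori Lipschitz bound in the measure is the scheme of [9, 10, 15]. Solving the backward equation by conditional expectations of heat kernel formulas goes back to [6]; see also [12]. Heat kernel smoothing in place of spatial regularity of the coefficients is used for linear equations on the Wasserstein space in [11]. Without common noise and for smooth data, regularity is derived from stability of minimizers in [5, 7, 8]. The role of quadratic growth is classical in optimization [4].

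Two steps appear to be new. The a priori bound comes from exchanging two optimal controls on a part of the population, so the costs are never differentiated in space. The mixed spatial derivatives of the value function come from the symmetry of its functional derivatives and a classical theorem on separate regularity.

## 2. FORMALISM

### 2.1. WASSERSTEIN SPACE

Let $\mathcal P=\mathcal P_2(\mathbb R^n)$, with the topology of $W_2$. We write $M(m)=\int|x|\,dm$ and $\langle\nu,\psi\rangle=\int\psi\,d\nu$. For a finite signed measure $\nu$ of mass zero, set
$$\|\nu\|_*=\sup\{\langle\nu,\psi\rangle:\psi\text{ bounded},\ \operatorname{Lip}\psi\le1\},\qquad \|\nu\|=\|\nu\|_{TV}+\|\nu\|_* .$$
Thus $\|m-m'\|_*=W_1(m,m')$ and $\|\delta_x-\delta_y\|\le2+|x-y|$.

The Banach space of Lipschitz functions modulo constants is denoted by $\mathrm{Lip}$. Its elements are represented by functions vanishing at $0$. We write $[\psi]_\alpha$ for the Hölder seminorm, and
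$$[\psi]_\flat=\sup_{x,y}\frac{|\psi(x)-\psi(y)|}{2+|x-y|}\le\min\{\|\psi\|_\infty,\operatorname{Lip}\psi\}.$$

### 2.2. FUNCTIONALS

A map from a convex subset $K$ of a normed space into a Banach space is of class $C^k_u$ if it has bounded Fréchet derivatives of orders $1,\dots,k$ along $K$, the last one being uniformly continuous. These derivatives act on the closed span of $K-K$. The chain rule holds with its usual proof.

We shall use the following fact. Suppose that $\Lambda(m,p)$ is $C^k_u$, maps $K\times B$ into a closed ball $B$ of a Banach space, and satisfies $\|\partial_p\Lambda\|\le1/2$. Then its fixed point $p(m)$ is $C^k_u$, with bounds and modulus controlled by those of $\Lambda$. Indeed, $p$ is Lipschitz, Taylor's formula gives $dp=(I-\partial_p\Lambda)^{-1}\partial_m\Lambda$, and one concludes by induction.

Fix an integer $k\ge2$. We say that $\Phi:\mathcal P\to\mathbb R$ belongs to $\mathcal C^k$ if there is a bounded $C^k_u$ map $\Phi':(\mathcal P,\|\cdot\|)\to\mathrm{Lip}$ such that
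$$\Phi(m')-\Phi(m)=\int_0^1\langle m'-m,\Phi'(m+\tau(m'-m))\rangle\,d\tau .\tag{2.1}$$
Such a functional has $k+1$ functional derivatives. We put $K_0(\Phi)=\sup_m\operatorname{Lip}\Phi'(m)$, and we let $K_1(\Phi)$ be the Lipschitz constant of $\Phi'$ for the norm $\|\cdot\|$.

Here are three examples.

* The functional $\int\varphi\,dm^{\otimes N}$ belongs to every $\mathcal C^k$ when $\varphi$ is Lipschitz. Its derivative $\Phi'$ is a polynomial in $m$ whose multilinear forms are bounded from total variation into $\mathrm{Lip}$.
* The same holds for a smooth function of finitely many such functionals, if its derivatives of all positive orders are bounded.
* A smooth cost as in [2] belongs to $\mathcal C^2$ if $D_x\frac{\delta\Phi}{\delta m}$, $D_xD_y\frac{\delta^2\Phi}{\delta m^2}$ and $D_xD_yD_z\frac{\delta^3\Phi}{\delta m^3}$ are bounded, and the last one is uniformly continuous in $m$ for $W_1$, uniformly in space.

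**Lemma 2.1.** *Let $\Phi\in\mathcal C^k$ and $K_1=K_1(\Phi)$. Then*
$$|\Phi(m')-\Phi(m)-\langle m'-m,\Phi'(m)\rangle|\le K_1\|m'-m\|\,\|m'-m\|_*,\tag{2.2}$$
$$[\Phi'(m)-\Phi'(m')]_\flat\le K_1W_1(m,m').\tag{2.3}$$
*If $\alpha,\alpha',\gamma,\gamma'$ are nonnegative measures for which the four sums below belong to $\mathcal P$, then*
$$|\Phi(\alpha'+\gamma)+\Phi(\alpha+\gamma')-\Phi(\alpha+\gamma)-\Phi(\alpha'+\gamma')|\le K_1\|\alpha-\alpha'\|_*\,\|\gamma-\gamma'\|.\tag{2.4}$$

*Proof.* Inequality (2.2) follows from (2.1). For (2.4), apply (2.1) along the segment from $\alpha$ to $\alpha'$, once with $\gamma$ and once with $\gamma'$, and subtract. For (2.3), take $\alpha=(1-\eta)m$, $\alpha'=(1-\eta)m'$, $\gamma=\eta\delta_x$ and $\gamma'=\eta\delta_y$ in (2.4). Divide by $\eta$ and let $\eta\downarrow0$. ∎

In particular, $\Phi'(m)(x)$ is jointly continuous.

### 2.3. SEPARATE AND JOINT REGULARITY

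The next lemma is a classical result going back to S. Bernstein.

**Lemma 2.2.** *Let $\varphi$ be continuous on a cube of side $1$ in $\mathbb R^N$. Suppose that its restrictions to all segments parallel to the axes have $C^{2,1/2}$ norm at most $A$. Then $\varphi$ has $C^{2,1/2}$ norm at most $C_NA$ on the concentric cube of side $1/2$.*

*Proof.* Multiply $\varphi$ by a cutoff. Split its $j$-th Littlewood–Paley block smoothly into $N$ pieces, the $i$-th having spectrum in $\{|\xi_i|\ge c2^j\}$. The convolution kernel of that piece has vanishing moments in the variable $x_i$. Taylor's formula in $x_i$ therefore bounds the piece by $CA2^{-5j/2}$. This decay of the blocks characterizes $C^{2,1/2}$. ∎

## 3. STOCHASTIC CALCULUS

### 3.1. PRELIMINARIES

Fix $T>0$, a real number $\beta$, an invertible $n\times n$ matrix $\sigma$, and an initial time $t<T$. The local randomness lives on $\Omega^1=\Sigma\times C([t,T];\mathbb R^n)$. Here $\Sigma$ is a standard probability space, and the second factor carries a Wiener process $w$. The common noise $b$ is the canonical Wiener process on $\Omega^0=C([t,T];\mathbb R^n)$. Both processes vanish at time $t$.

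We write $\mathbb E^1$, $\mathbb E^0$ and $\mathbb E$ for expectations on $\Omega^1$, $\Omega^0$ and their product. The operator $\mathbb E_s$ integrates out the increments of $b$ after time $s$, so it is defined for every $b$. A *field* is a Borel function of $(s,b,x)$ that depends on $b$ only through its path up to time $s$.

A *control* is a process $v$, progressively measurable for the filtration generated by $\Sigma$, $w$ and $b$, with $\mathbb E\int_t^T|v_s|^2ds<\infty$. Given $X\in L^2(\Sigma;\mathbb R^n)$, the state is
$$X_s=X+\int_t^sv_r\,dr+\sigma w_s+\beta b_s .\tag{3.1}$$
Its conditional law $m^v_s$ is its law on $\Omega^1$, with $b$ fixed.

For each $b$, define
$$S_{r,s}\psi(x)=\mathbb E^1\psi\big(x+\sigma(w_s-w_r)+\beta(b_s-b_r)\big).$$
These are translates of a nondegenerate heat semigroup. With $\tau=s-r\in(0,T]$ and $S=S_{r,s}$, differentiation of the Gaussian kernel gives
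$$\begin{aligned}
\|DS\psi\|_\infty&\le\min\{\operatorname{Lip}\psi,\ C\tau^{-1/2}[\psi]_\flat\},\\
[DS\psi]_{3/4}&\le C\min\{\tau^{-3/8}\operatorname{Lip}\psi,\ \tau^{-7/8}\|\psi\|_\infty\},\\
\|D^2S\psi\|_\infty+[D^2S\psi]_{1/2}&\le C\min\{\tau^{-3/4}\operatorname{Lip}\psi,\ \tau^{-7/8}[\psi]_{3/4}\}.
\end{aligned}\tag{3.2}$$

### 3.2. FLOWS OF CONDITIONAL LAWS

Let $X$ have law $m$. For almost every fixed $b$, Itô's formula for $r\mapsto S_{r,s}\psi(X_r)$ gives
$$\langle m^v_s,\psi\rangle=\langle m,S_{t,s}\psi\rangle+\int_t^s\mathbb E^1[v_r\cdot DS_{r,s}\psi(X_r)]\,dr .\tag{3.3}$$
This holds for Lipschitz $\psi$. It also holds for bounded Borel $\psi$ whenever $\int_t^s(s-r)^{-1/2}\mathbb E^1|v_r|\,dr<\infty$, hence for almost every $s$.

Let $c$ be a bounded vector field. For fixed $b$, Girsanov's theorem provides a weak solution of (3.1) with $v_s=c_s(X_s)$. Its laws $m^c_s\in\mathcal P$ satisfy
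$$\langle m^c_s,\psi\rangle=\langle m,S_{t,s}\psi\rangle+\int_t^s\langle m^c_r,c_r\cdot DS_{r,s}\psi\rangle\,dr .\tag{3.4}$$
By (3.2), this Volterra equation has only one solution bounded in total variation.

**Lemma 3.1.** *Let $t<\theta\le T$ and $e^2=\mathbb E^1\int_t^\theta|v_s-c_s(X_s)|^2ds$. For almost every $b$ and all $s\le\theta$,*
$$\|m^v_s-m^c_s\|\le Ce,\qquad\|m^v_s-m^c_s\|_*\le C\sqrt{\theta-t}\;e,$$
*where $C$ depends only on $\sigma$, $T$ and $\|c\|_\infty$.*

*Proof.* Fix $b$. The relative entropy of the law of the path $(X_s)_{s\le\theta}$, with respect to the law of the diffusion with drift $c$, is at most $\frac12|\sigma^{-1}|^2e^2$; see [13]. Pinsker's inequality gives $\|m^v_s-m^c_s\|_{TV}\le Ce$.

Now subtract (3.4) from (3.3), with $\operatorname{Lip}\psi\le1$. The difference is at most $\sqrt{\theta-t}\,e+C(\theta-t)\|c\|_\infty e$. ∎

### 3.3. ITÔ'S FORMULA

For a function $\Psi(t,m,x)$, write $\delta\Psi(t,m,x,y)$ and $\delta^2\Psi(t,m,x,y,z)$ for its first two functional derivatives in $m$. With $a=\sigma\sigma^*+\beta^2I$, set
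$$\begin{aligned}
\mathcal L\Psi={}&\tfrac12\operatorname{tr}(aD_x^2\Psi)+\tfrac12\int\operatorname{tr}(aD_y^2\delta\Psi)\,dm(y)+\beta^2\int\operatorname{tr}(D_xD_y\delta\Psi)\,dm(y)\\
&+\tfrac{\beta^2}2\iint\operatorname{tr}(D_yD_z\delta^2\Psi)\,dm(y)\,dm(z).
\end{aligned}\tag{3.5}$$

Let $\mathcal S$ be the class of continuous functions on $[0,T]\times\mathcal P\times\mathbb R^n$, bounded by $C(1+|x|+M(m))$, with the following properties.

* For $t<T$, the derivatives $\partial_t\Psi$, $\delta\Psi$ and $\delta^2\Psi$ exist and are jointly continuous. So are the spatial derivatives up to order two of $\Psi$, $\delta\Psi$ and $\delta^2\Psi$.
* For each $T'<T$, the functions $\partial_t\Psi$, $D_x\Psi$, $D_y\delta\Psi$ and the derivatives in (3.5) are bounded by $C_{T'}(1+|x|+M(m))$ when $t\le T'$.

Let $\Psi\in\mathcal S$ and $m_s=m_s^v$. Itô's formula for conditional laws [9, Vol. II, Section 4.3], after taking expectations, reads
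$$\begin{aligned}
&\mathbb E_r\big[S_{r,s}\Psi(s,m_s,\cdot)\big]-\Psi(r,m_r,\cdot)\\
&\quad=\mathbb E_r\int_r^sS_{r,\tau}\Big\{(\partial_t\Psi+\mathcal L\Psi)(\tau,m_\tau,\cdot)+\mathbb E^1\big[D_y\delta\Psi(\tau,m_\tau,\cdot,X_\tau)\cdot v_\tau\big]\Big\}d\tau
\end{aligned}\tag{3.6}$$
for $t\le r\le s<T$. We use it in two cases: when $v$ is bounded, and when $\Psi$ does not depend on $x$ and $D_y\delta\Psi$ is bounded.

## 4. CONTROL PROBLEM

### 4.1. SETTING OF THE PROBLEM

The cost and the value function are
$$J(t,X,v)=\mathbb E\Big[\int_t^T\big(l(X_s,v_s)+F(m^v_s)\big)ds+G(m^v_T)\Big],\qquad V(t,X)=\inf_vJ(t,X,v).$$
The terminal cost $\int h\,dm$ of [2] is included in $G$. The Hamiltonian is
$$H(x,p)=\min_v\{l(x,v)+p\cdot v\},$$
and the minimum is attained at $v=H_p(x,p)$.

### 4.2. ASSUMPTIONS

Throughout the paper we assume the following, for some $k\ge2$. The choice $k=2$ suffices for both equations.

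* **(A1)** The matrix $\sigma$ is invertible. The number $\beta$ is arbitrary.
* **(A2)** $l\in C^{k+1}(\mathbb R^{2n})$, and its derivatives of orders $2,\dots,k+1$ are bounded and uniformly continuous. Moreover $l_{vv}\ge\lambda I$ with $\lambda>0$, and $l_x(\cdot,0)$ and $l_v(\cdot,0)$ are bounded.
* **(A3)** $F,G\in\mathcal C^k$.

Moving $\int l(x,0)\,dm$ into $F$ changes neither $J$ nor the equations below. In the proofs we therefore suppose $l(x,0)=0$. Then
$$l(x,v)\ge\tfrac\lambda2|v|^2-C|v|,\qquad|l_x(x,v)|\le C|v|,$$
and $V$ is finite. By the implicit function theorem, on each set $\{|p|\le R\}$ the function $H$ and its derivatives up to order $k+1$ are bounded and uniformly continuous. The gap $\Gamma(x,v,p)=l(x,v)+p\cdot v-H(x,p)$ satisfies
$$\tfrac\lambda2|v-H_p(x,p)|^2\le\Gamma(x,v,p)\le C|v-H_p(x,p)|^2.\tag{4.1}$$

### 4.3. QUADRATIC GROWTH

Convexity will be replaced by the following condition.

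**(Q)** There is $\kappa>0$ such that, for all $t<T$, all $X\in L^2([0,1];\mathbb R^n)$ and all controls $v,v'$,
$$J(t,X,v)+J(t,X,v')-2V(t,X)\ge\kappa\,\mathbb E^0\sup_{t\le s\le T}W_1^2(m_s^v,m_s^{v'}).\tag{4.2}$$

It says that two nearly optimal controls produce nearby conditional laws.

### 4.4. OPTIMALITY SYSTEM

Let $t<\theta\le T$, $\Phi\in\mathcal C^k$ and $m\in\mathcal P$. We look for a bounded vector field $p$ on $[t,\theta)$ such that
$$\left\{\begin{aligned}
&c_s=H_p(\cdot,p_s),\qquad m_s=m^c_s,\qquad m_t=m,\\
&u_s=\mathbb E_s\Big[S_{s,\theta}\Phi'(m_\theta)+\int_s^\theta S_{s,r}\big(H(\cdot,p_r)+F'(m_r)\big)dr\Big],\\
&p_s=Du_s .
\end{aligned}\right.\tag{4.3}$$
The functions $u_t$ and $p_t$ do not depend on $b$. The costs are not differentiated in space here, because the gradient falls on the heat kernel.

**Lemma 4.1.** *Let $p$ solve (4.3).*

*(i) We have $\|p_s\|_{C^{1,1/2}}\le C(\theta-s)^{-3/4}$. Hence the feedback $v_s=c_s(X_s)$ defines a control from every initial condition.*

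*(ii) For every initial condition $Y$ and every control $v$, with state $Y_s$,*
$$\begin{aligned}
I(Y,v)&:=\mathbb E\Big[\int_t^\theta\big(l(Y_s,v_s)+F'(m_s)(Y_s)\big)ds+\Phi'(m_\theta)(Y_\theta)\Big]\\
&\phantom{:}=\mathbb E\,u_t(Y)+\mathbb E\int_t^\theta\Gamma(Y_s,v_s,p_s(Y_s))\,ds .
\end{aligned}\tag{4.4}$$

Appendix A contains the proof.

### 4.5. SHORT HORIZON

Let $J^\Phi(X,v)$ be the cost on $[t,\theta]$ with terminal functional $\Phi$.

**Proposition 4.2.** *Assume (A1)–(A3). Let $\Phi\in\mathcal C^k$ and $R\ge K_0(\Phi)+1$. There is $\delta>0$, depending only on the data, $R$ and $K_1(\Phi)$, such that the following holds when $\theta-t\le\delta$.*

*(i) System (4.3) has a unique solution with $\|p\|_\infty\le R$. It is Borel in $m$, and $m\mapsto p$ is $C^k_u$ for the supremum norm.*

*(ii) For every $\Sigma$ and every $X$ of law $m$, the feedback $c$ minimizes $J^\Phi(X,\cdot)$. The minimum $W(m)$ belongs to $\mathcal C^k$, and $W'(m)=u_t$ in $\mathrm{Lip}$.*

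*(iii) For $0\le j\le k$,*
$$\|d^jp_t(m)[\nu_1,\dots,\nu_j]\|_{C^{1,1/2}}\le C(\theta-t)^{-3/4}\prod_i\|\nu_i\| .$$

*The bounds and moduli are uniform in $t$ and $\theta$. They depend on $\Phi$ only through its bounds and modulus in $\mathcal C^k$.*

This is proved in Appendix A. The length $\delta$ does not depend on the higher derivatives of $\Phi$.

## 5. PROPERTIES OF THE VALUE FUNCTION

### 5.1. OPTIMALITY PRINCIPLE

We call $V$ *regular on $[\theta,T]$* if the following two properties hold.

* For $t\in[\theta,T]$, the number $V(t,X)$ depends only on the law $m$ of $X$, whatever $\Sigma$ is. Moreover $V(t,\cdot)\in\mathcal C^k$, with bounds and modulus uniform in $t$.
* For $t\in[\theta,T)$, system (4.3) on $[t,T]$ with $\Phi=G$ has a solution, Borel in $m$, whose feedback is optimal and for which $u_t=V'(t,m)$ in $\mathrm{Lip}$.

This is trivially true for $\theta=T$.

**Lemma 5.1.** *Suppose $V$ is regular on $[\theta,T]$, and let $\delta$ be given by Proposition 4.2 for $\Phi=V(\theta,\cdot)$. Then $V$ is regular on $[(\theta-\delta)^+,T]$. For $(\theta-\delta)^+\le t<\theta$,*
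$$V(t,m)=\min_v\mathbb E\Big[\int_t^\theta\big(l(X_s,v_s)+F(m^v_s)\big)ds+V(\theta,m^v_\theta)\Big].\tag{5.1}$$

*Proof.* Let $v$ be a control on $[t,T]$. For almost every path of $b$ on $[t,\theta]$, its restriction to $[\theta,T]$ is a control for the initial condition $X_\theta$, defined on $\Sigma\times C([t,\theta];\mathbb R^n)$. Its conditional cost is thus at least $V(\theta,m^v_\theta)$. Hence $J(t,X,v)\ge W(m)$.

Next take the solution of (4.3) on $[t,\theta]$. Continue it on $[\theta,T]$ by the solution issued from $m_\theta(b)$ and driven by the later increments of $b$. For the second piece, $u_\theta=V'(\theta,m_\theta)$ up to a constant. The semigroup and tower properties then show that the concatenation solves (4.3) on $[t,T]$ with $\Phi=G$. Its feedback has cost $W(m)$. Thus $V(t,\cdot)=W$, and Proposition 4.2 gives the remaining assertions. ∎

### 5.2. BOUNDS

**Proposition 5.2.** *Assume (A1)–(A3), and suppose $V$ is regular on $[\theta,T]$. Let $t\in[\theta,T)$.*

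*(i) Every solution of (4.3) on $[t,T]$ with $\Phi=G$ satisfies $\|p\|_\infty\le K$, where $K$ depends only on the data. In particular $K_0(V(t,\cdot))\le K$.*

*(ii) If (4.2) holds at time $t$, then $K_1(V(t,\cdot))\le C(T-t)^{-1/2}$, where $C$ depends only on $\kappa$ and the data.*

*(iii) If $F$ and $G$ are convex along the segments $(1-\tau)m+\tau m'$, then (4.2) holds at time $t$, with $\kappa$ depending only on the data.*

We prove this in Appendix B.

### 5.3. GLOBAL REGULARITY

**Proposition 5.3.** *Assume (A1)–(A3). There is $\delta_0>0$ such that $V$ is regular on $[T-\delta_0,T]$. If (Q) holds, or if $F$ and $G$ are convex along segments, then $V$ is regular on $[0,T]$.*

*Proof.* The first assertion is Lemma 5.1 with $\theta=T$. Suppose now that $V$ is regular on $[\theta,T]$, with $\theta\le T-\delta_0$. Under either hypothesis, Proposition 5.2 gives
$$K_0(V(\theta,\cdot))\le K,\qquad K_1(V(\theta,\cdot))\le C\delta_0^{-1/2}.$$
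The step $\delta$ in Lemma 5.1 can therefore be chosen independently of $\theta$. Finitely many steps reach time $0$. ∎

## 6. FUNCTIONAL DERIVATIVES OF THE VALUE FUNCTION

If $V$ is regular, then $V(t,\cdot)$ is $C^{k+1}_u$ for the norm $\|\cdot\|$. For $1\le j\le k+1$, define the centered kernels
$$V_j(t,m,x_1,\dots,x_j)=d^jV(t,m)[\delta_{x_1}-m,\dots,\delta_{x_j}-m].\tag{6.1}$$
We write $D_i$ for the gradient in $x_i$, and we put $\varrho_i=2+|x_i|+M(m)$.

**Proposition 6.1.** *Assume (A1)–(A3), and suppose $V$ is regular on $[t_0,T]$. Then $V$ and the $V_j$ are jointly continuous for $t\in[t_0,T]$. The kernel $V_j$ is symmetric, is bounded by $C\prod_i\varrho_i$, and is the $j$-th functional derivative of $V$.*

*For $t<T$, it is locally of class $C^{2,1/2}$ in $(x_1,\dots,x_j)$. Its spatial derivatives up to order two are jointly continuous in all variables, and*
$$|D_1V_j|\le C\prod_{i\ge2}\varrho_i,\qquad
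|D_1^2V_j|\le\frac C{(T-t)^{3/4}}\prod_{i\ge2}\varrho_i,\qquad
|D_1D_2V_j|\le\frac C{(T-t)^{3/4}}\prod_{i\ge3}\varrho_i .\tag{6.2}$$

The proof occupies Appendix C. It follows from (6.2) that $DV_1$ is bounded and that
$$|DV_1(t,m,x)-DV_1(t,m',x')|\le C(T-t)^{-3/4}\big(|x-x'|+W_1(m,m')\big).\tag{6.3}$$

## 7. BELLMAN EQUATION

### 7.1. CLASSICAL SOLUTIONS

The Bellman equation, for a function $\Psi(t,m)$, is
$$\partial_t\Psi+\mathcal L\Psi+\int H\big(y,D_y\delta\Psi(t,m,y)\big)\,dm(y)+F(m)=0,\qquad\Psi(T,\cdot)=G.\tag{7.1}$$
This is the equation of [2, Theorem 7.5], in the developed form of [2, Section 7.6].

Call a vector function of $(t,m,x)$ *admissible* if it is continuous and bounded for $t<T$ and, for each $T'<T$, Lipschitz in $(m,x)$ for $W_1$, uniformly in $t\le T'$. A *classical solution* of (7.1) is a function $\Psi\in\mathcal S$, independent of $x$, such that $D_y\delta\Psi$ is admissible and (7.1) holds at every point.

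**Theorem 7.1.** *Assume (A1)–(A3). Equation (7.1) has a classical solution if and only if (Q) holds.*

*In that case the solution is unique and equals $V$. It has the regularity of Proposition 6.1 on $[0,T]$. The optimal control is unique and is given by*
$$v_s=H_p\big(X_s,DV_1(s,m_s^v,X_s)\big).$$

The proof is given in Appendix D.

### 7.2. CONVEXITY

**Corollary 7.2.** *Assume (A1)–(A3). Condition (Q) holds in each of the following cases.*

*(a) For some $c'_l,c',c'_T\ge0$, the function $l(x,v)-\frac\lambda2|v|^2+\frac{c'_l}2|x|^2$ is convex, the maps*
$$X\mapsto F(\operatorname{Law}X)+\tfrac{c'}2\mathbb E|X|^2,\qquad X\mapsto G(\operatorname{Law}X)+\tfrac{c'_T}2\mathbb E|X|^2$$
*are convex on $L^2([0,1];\mathbb R^n)$, and*
$$\kappa_0:=\lambda-c'_TT-(c'+c'_l)\frac{T^2}2>0 .$$

*(b) $F$ and $G$ are convex along segments of measures, and $T$ is arbitrary.*

Case (a) is the convexity hypothesis of [2], in the Hilbert space form used to prove [2, Proposition 4.2].

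*Proof.* In case (a), let $\zeta=v-v'$ and $y_s=\int_t^s\zeta_r\,dr$. Omitting $(t,X)$ from the notation,
$$\begin{aligned}
J(v)+J(v')-2J\big(\tfrac{v+v'}2\big)&\ge\tfrac14\mathbb E\Big[\int_t^T\big(\lambda|\zeta_s|^2-(c'+c'_l)|y_s|^2\big)ds-c'_T|y_T|^2\Big]\\
&\ge\tfrac{\kappa_0}4\,\mathbb E\int_t^T|\zeta_s|^2ds .
\end{aligned}$$
Also $\sup_sW_1^2(m^v_s,m^{v'}_s)\le T\,\mathbb E^1\int_t^T|\zeta_s|^2ds$. Hence (Q) holds with $\kappa=\kappa_0/(4T)$.

Case (b) follows from Proposition 5.3 and Proposition 5.2(iii). ∎

## 8. THE MASTER EQUATION

### 8.1. STATEMENT

The scalar master equation depends on the additive constants in the functional derivatives of the costs. With the centered kernels defined as in (6.1), we choose
$$f=F+F_1,\qquad g=G+G_1 .$$
The equation, as in [2, Section 8.5], is
$$\left\{\begin{aligned}
&\partial_tU+\mathcal LU+H(x,D_xU)+f(m,x)\\
&\qquad+\int D_y\delta U(t,m,x,y)\cdot H_p\big(y,D_xU(t,m,y)\big)\,dm(y)=0,\\
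&U(T,m,x)=g(m,x).
\end{aligned}\right.\tag{8.1}$$
A *classical solution* is a function $U\in\mathcal S$ such that $D_xU$ is admissible and (8.1) holds at every point.

**Theorem 8.1.** *Assume (A1)–(A3) and (Q). Then $U=V+V_1$ is the unique classical solution of (8.1). This applies in particular in both cases of Corollary 7.2.*

Appendix D contains the proof. We make no claim about the gradient of (8.1) in $x$, since $D_xf$ need not exist.

### 8.2. EXAMPLES

Take $l=\frac12|v|^2$ and $\sigma$ invertible. Theorems 7.1 and 8.1 apply for all $T$ and $\beta$ when $F$ and $G$ have the form $\int\varphi\,dm^{\otimes N}$, with $\varphi$ convex and Lipschitz. This includes (1.1), and the expected maximum of $N$ independent samples when $n=1$.

By Corollary 7.2(b), the theorems also apply when both costs are convex along segments. One such cost is
$$-\iint|x-y|\,dm(x)\,dm(y)+\int\varphi\,dm,$$
where $\varphi$ is any Lipschitz function.

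### 8.3. THE ROLE OF THE LOCAL NOISE

Assumption (A1) cannot be removed. Let $n=1$, $\sigma=0$, $l=\frac12v^2$ and $G=0$. Let $F$ be given by (1.1), and let $\beta$ be arbitrary. Then (A2), (A3) and (Q) hold.

Let $\epsilon$ be a symmetric random sign on $\Sigma$, and let $X=y\epsilon$. For any control, put $y_s=\mathbb E^1[\epsilon X_s]$. Then $y_t=y$ and $|\dot y_s|^2\le\mathbb E^1|v_s|^2$. Using an independent copy $(\tilde\epsilon,\tilde X_s)$ on $\Omega^1$,
$$|y_s|=\tfrac12\big|\mathbb E^1\tilde{\mathbb E}^1[(\epsilon-\tilde\epsilon)(X_s-\tilde X_s)]\big|\le F(m^v_s).$$
Both inequalities are equalities for controls of the form $\epsilon\dot y_s$, with $y_s$ deterministic. Hence
$$V(t,y\epsilon)=\min\int_t^T\big(\tfrac12\dot y_s^2+|y_s|\big)ds=\tfrac{2\sqrt2}3|y|^{3/2}\qquad\text{for }|y|\le\tfrac12(T-t)^2 .$$
A classical solution of (7.1) would equal $V$, because the verification argument in Appendix D does not use (A1). Its derivative in $y$ would then be Lipschitz, which is false.

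## APPENDIX A. PROOFS FROM SECTION 4

### A.1. PROOF OF LEMMA 4.1

Consider a field of the form
$$q_s=\mathbb E_s\Big[DS_{s,\theta}\psi+\int_s^\theta DS_{s,r}(\varphi_r+\chi_r)\,dr\Big],\tag{A.1}$$
where $\operatorname{Lip}\psi$, $\operatorname{Lip}\varphi_r$ and $\|\chi_r\|_\infty$ are bounded uniformly in $(r,b)$. By (3.2),
$$[q_s]_{3/4}\le C(\theta-s)^{-3/8}.\tag{A.2}$$
If in addition $[\chi_r]_{3/4}\le C(\theta-r)^{-3/8}$, then (3.2) gives
$$\begin{aligned}
\|q_s\|_{C^{1,1/2}}&\le C(\theta-s)^{-3/4}+C\int_s^\theta(r-s)^{-7/8}(\theta-r)^{-3/8}dr\\
&\le C(\theta-s)^{-3/4}.
\end{aligned}\tag{A.3}$$
The field $p$ has the form (A.1) with $\chi_r=H(\cdot,p_r)$, and (A.2) supplies the additional hypothesis. Thus $c$ is bounded and Lipschitz in $x$, with a constant integrable in time. Picard iteration solves the feedback equation. This proves (i).

For (ii), put $\phi_r=H(\cdot,p_r)+F'(m_r)$. With $b$ fixed, apply (3.3) to $\Phi'(m_\theta)$ at time $\theta$, and to $\phi_r$ at time $r$. Integrate the second identity in $r$ and add the first. By (3.2), Fubini's theorem applies, and we obtain
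$$\begin{aligned}
\mathbb E\Big[\Phi'(m_\theta)(Y_\theta)+\int_t^\theta\phi_r(Y_r)\,dr\Big]
=\mathbb E\,u_t(Y)+\mathbb E\int_t^\theta v_s\cdot\Big(DS_{s,\theta}\Phi'(m_\theta)+\int_s^\theta DS_{s,r}\phi_r\,dr\Big)(Y_s)\,ds .
\end{aligned}$$
The pair $(Y_s,v_s)$ does not depend on the future of $b$. We may therefore apply $\mathbb E_s$ to the large parenthesis, which turns it into $p_s$. This gives (4.4). ∎

### A.2. PROOF OF PROPOSITION 4.2

*Step 1: the forward equation.* For a bounded field $c$ and a family $\mu=(\mu_s(b))$ of signed measures, define
$$\langle(\mathcal K_c\mu)_s,\psi\rangle=\int_t^s\langle\mu_r,c_r\cdot DS_{r,s}\psi\rangle\,dr .$$
These measures have mass zero. The map is bilinear in $(c,\mu)$, and (3.2) gives
$$\sup_{s,b}\|(\mathcal K_c\mu)_s\|\le C\sqrt\delta\,\|c\|_\infty\sup_{s,b}\|\mu_s\|_{TV}.$$
Let $S^*m$ denote the family $(S_{t,s}^*m)_s$. The operators $S_{t,s}^*$ do not increase $\|\cdot\|_{TV}$ or $\|\cdot\|_*$. For $c$ in a fixed ball and $\delta$ small, (3.4) yields
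$$m^c=S^*m+\sum_{i\ge1}\mathcal K_c^{\,i}S^*m .$$
Consequently $(m,c)\mapsto m^c_s(b)\in(\mathcal P,\|\cdot\|)$ has bounded derivatives of every positive order, uniformly in $(s,b)$. Its first derivative in $c$ has norm at most $C\sqrt\delta$.

*Step 2: the fixed point.* On the ball $\|p\|_\infty\le R$ in the Banach space of bounded fields, define
$$\Lambda(m,p)_s=\mathbb E_s\Big[DS_{s,\theta}\Phi'(m_\theta)+\int_s^\theta DS_{s,r}\big(H(\cdot,p_r)+F'(m_r)\big)dr\Big],$$
where $m_s=m_s^c$ and $c=H_p(\cdot,p)$.

The maps $p\mapsto H(\cdot,p)$ and $p\mapsto c$ are $C^k_u$ for the supremum norm. By Step 1 and the chain rule, so are the maps sending $(m,p)$ to $F'(m_r(b))$ and to $\Phi'(m_\theta(b))$, with values in $\mathrm{Lip}$, uniformly in $(r,b)$. Their derivatives are limits of difference quotients, so they are measurable in $(r,b,x)$ and do not anticipate $b$.

The remaining operations in $\Lambda$ are linear and bounded, by (3.2). Hence $\Lambda$ is $C^k_u$, and
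$$\|\Lambda\|_\infty\le K_0(\Phi)+C_R\sqrt\delta,\qquad\|\partial_p\Lambda\|\le C_R\sqrt\delta\,\big(1+K_1(\Phi)\big).$$
For small $\delta$, the map $\Lambda(m,\cdot)$ preserves the ball and contracts it by a factor $1/2$. Section 2.2 gives existence, uniqueness and $C^k_u$ dependence on $m$. The Picard iterates are Borel in $(m,s,b,x)$, so the solution is too. This proves (i).

The contraction estimate also holds with essential suprema in $b$. Uniqueness therefore extends to fields that satisfy (4.3) almost surely for each $s$.

*Step 3: optimality.* Let $v^*$ be the feedback control from $X$. By uniqueness in (3.4), its conditional laws are the $m_s$. Let $v$ be any control, and define $e$ as in Lemma 3.1.

Expand $F(m^v_s)$ and $\Phi(m^v_\theta)$ about $m_s$ and $m_\theta$. By (2.2) and Lemma 3.1, the total remainder is at most $C_R(1+K_1(\Phi))\sqrt\delta\,e^2$. By (4.4) and (4.1),
$$I(X,v)-I(X,v^*)\ge\tfrac\lambda2\,\mathbb E^0e^2 .$$
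It follows that
$$J^\Phi(X,v)-J^\Phi(X,v^*)\ge\Big(\tfrac\lambda2-C_R\big(1+K_1(\Phi)\big)\sqrt\delta\Big)\mathbb E^0e^2 .$$
The right side is nonnegative after a further reduction of $\delta$. The minimal cost is determined by $p$ and $(m_s)$, hence by $m$.

*Step 4: the derivative of the minimum.* Let $p'$, $c'$ and $(m'_s)$ correspond to a second initial law $m'$. By Steps 1 and 2,
$$\|c'-c\|_\infty+\sup_{s,b}\|m'_s-m_s\|\le C\|m'-m\|.$$
Expand the costs along $(m'_s)$ about $(m_s)$, using (2.2). Then apply (4.4), for the solution issued from $m$, to the two feedback controls. By (4.1), the gap term for $c'$ is $O(\|c'-c\|_\infty^2)$. Therefore
$$W(m')-W(m)=\langle m'-m,u_t\rangle+O(\|m'-m\|^2).$$
Since $Du_t=p_t$, part (i) shows that $m\mapsto u_t$ is a bounded $C^k_u$ map into $\mathrm{Lip}$. This proves (ii).

*Step 5: spatial regularity.* Differentiate $p=\Lambda(m,p)$ $j$ times in $m$, in directions of norm at most $1$. The field $q=d^jp$ has the form (A.1), with
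$$\psi=d^j\big(\Phi'(m_\theta)\big),\qquad\varphi_r=d^j\big(F'(m_r)\big),\qquad\chi_r=d^j\big(H(\cdot,p_r)\big).$$
These are bounded in the required norms, by Step 2. Hence (A.2) holds for every $j\le k$.

The function $\chi_r$ is a finite sum of products. Each consists of a factor $D_p^iH(\cdot,p_r)$, with $i\le k$, and of derivatives of $p_r$ in $m$ of order at most $j$. All factors are bounded, and each has $3/4$-Hölder seminorm at most $C(\theta-r)^{-3/8}$. Thus (A.3) applies, which proves (iii). ∎

## APPENDIX B. PROOF OF PROPOSITION 5.2

*Part (i).* Once the past of $b$ is frozen, the restriction of a solution to $[s,T]$ is again a solution. It is therefore enough to bound $p_t$.

By (4.4), $u_t(x)=\min_vI(x,v)$. Let $v$ be the minimizer. Comparison with the zero control gives
$$\mathbb E\int_t^T\big(\tfrac\lambda2|v_s|^2-C|v_s|\big)ds\le\big(TK_0(F)+K_0(G)\big)\,\mathbb E\int_t^T|v_s|\,ds .$$
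Thus $\mathbb E\int_t^T|v_s|\,ds\le C$. Use the same process $v$ from another point $x'$. Since $|l_x|\le C|v|$, we obtain $u_t(x')\le u_t(x)+K|x'-x|$.

*Part (ii).* Let $m,m'\in\mathcal P$ and $d=\|m-m'\|$. Write
$$m=\alpha+\gamma,\qquad m'=\alpha+\gamma',\qquad\alpha=m\wedge m' .$$
The common mass $\varepsilon$ of $\gamma$ and $\gamma'$ satisfies $2\varepsilon\le d$.

On $\Sigma=[0,1]$, choose a set $A$ of measure $1-\varepsilon$, and variables $X,X'$ as follows. They coincide on $A$, where their distribution is $\alpha$. On $A^c$ their distributions are $\gamma$ and $\gamma'$.

Let $v,v'$ be the optimal feedback controls from $X,X'$. By (i), they are bounded by a constant depending only on the data. Split the conditional laws of the two states according to $A$ and $A^c$:
$$m_s=\alpha_s+\gamma_s,\qquad m'_s=\alpha'_s+\gamma'_s .$$
We have $\|\gamma_s-\gamma'_s\|_{TV}\le2\varepsilon$. The identity (3.3), applied on $A^c$, gives $\|\gamma_s-\gamma'_s\|_*\le\|\gamma-\gamma'\|_*+C\varepsilon$. Hence
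$$\sup_s\|\gamma_s-\gamma'_s\|\le Cd.\tag{B.1}$$
Put $\Delta=\sup_s\|\alpha_s-\alpha'_s\|_*$. This is a bounded function of $b$.

Now exchange the two controls on $A$:
$$\bar v=v'\mathbf 1_A+v\mathbf 1_{A^c},\qquad\bar v'=v\mathbf 1_A+v'\mathbf 1_{A^c}.$$
Since $X=X'$ on $A$, the control $\bar v$ from $X$ produces the laws $\alpha'_s+\gamma_s$. Likewise $\bar v'$ from $X'$ produces $\alpha_s+\gamma'_s$. Apply (4.2) to the pairs $(\bar v,v)$ and $(\bar v',v')$, and add:
$$2\kappa\,\mathbb E^0\Delta^2\le J(t,X,\bar v)+J(t,X',\bar v')-J(t,X,v)-J(t,X',v').$$
The terms containing $l$ cancel exactly. The terms containing $F$ and $G$ are mixed differences of the form (2.4). By (B.1), the right side is at most $Cd\,\mathbb E^0\Delta$. Therefore
$$\mathbb E^0\Delta\le Cd/\kappa.\tag{B.2}$$

Next write
$$F'(m_r)-F'(m'_r)=\big(F'(\alpha_r+\gamma_r)-F'(\alpha'_r+\gamma_r)\big)+\big(F'(\alpha'_r+\gamma_r)-F'(\alpha'_r+\gamma'_r)\big).$$
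By (2.3), the first difference has $\flat$-seminorm at most $C\Delta$. By (B.1), the second has Lipschitz constant at most $Cd$. The same bounds hold for $G'$ at time $T$.

Subtract the equations (4.3) for $p$ and $p'$. By (3.2), part (i) and (B.2), the bounded function $z(s)=\mathbb E^0\|p_s-p'_s\|_\infty$ satisfies
$$z(s)\le Cd\,(T-s)^{-1/2}+C\int_s^T(r-s)^{-1/2}z(r)\,dr .$$
The singular Gronwall lemma [16, Lemma 7.1.1] gives $z(s)\le Cd\,(T-s)^{-1/2}$. Finally, $z(t)=\operatorname{Lip}\big(V'(t,m)-V'(t,m')\big)$.

*Part (iii).* Let $v^*$ be the optimal feedback control, with laws $m_s$, and let $v$ be any control. Convexity along segments gives
$$F(m_s^v)-F(m_s)\ge\langle m^v_s-m_s,F'(m_s)\rangle,$$
and similarly for $G$. By (4.4), (4.1) and Lemma 3.1,
$$J(t,X,v)-V(t,m)\ge I(X,v)-I(X,v^*)\ge\tfrac\lambda2\mathbb E^0e^2\ge C^{-1}\mathbb E^0\sup_sW_1^2(m^v_s,m_s).$$
By (i), $C$ depends only on the data. The triangle inequality gives (4.2). ∎

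## APPENDIX C. PROOF OF PROPOSITION 6.1

The bounds on $V(\theta,\cdot)$ are uniform for $\theta\in[t_0,T]$. We can thus use one $R$ and one $\delta$ in Proposition 4.2 for all these terminal functionals.

*Continuity of $V$.* By (2.1), $V(t,\cdot)$ is Lipschitz for $W_1$, uniformly in $t$. The minimum in (5.1) is attained by a uniformly bounded control. For $0<\theta-t\le\delta$ this gives
$$|V(t,m)-V(\theta,m)|\le C\sqrt{\theta-t}\,\big(1+M(m)\big).$$
So $V$ is jointly continuous, even for $W_1$, and has linear growth.

*The kernels.* For $\mu_1,\dots,\mu_j\in\mathcal P$,
$$d^jV(t,m)[\mu_1-m,\dots,\mu_j-m]=\lim_{\eta\downarrow0}\eta^{-j}\sum_{E\subset\{1,\dots,j\}}(-1)^{j-|E|}\,V\Big(t,m+\eta\sum_{i\in E}(\mu_i-m)\Big).$$
Since $d^jV$ is uniformly continuous, the limit is uniform in $t$ and in measures with bounded first moments. The left side is therefore symmetric in the $\mu_i$, and continuous in $(t,m,\mu_1,\dots,\mu_j)$ for $W_1$.

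Taking Dirac masses proves the symmetry and continuity of $V_j$. Its growth bound follows from $\|\delta_{x_i}-m\|\le\varrho_i$.

By multilinearity, the left side equals $\int V_j\,d\mu_1\cdots d\mu_j$ when the $\mu_i$ have finite support. By continuity, it does so for all $\mu_i$. Thus $V_j$ is the $j$-th functional derivative.

*Spatial derivatives.* Apply Lemma 5.1 and Proposition 4.2 with $\theta=\min(t+\delta,T)$. We have
$$D_1V_j=d^{j-1}p_t(m)[\delta_{x_2}-m,\dots,\delta_{x_j}-m](x_1).$$
Parts (i) and (iii) of that proposition give the first two bounds in (6.2). They also show that $V_j$ is $C^{2,1/2}$ in $x_1$, locally uniformly in all other variables for $t<T$. By symmetry, the same holds in each $x_i$.

Lemma 2.2 now gives local $C^{2,1/2}$ bounds in $(x_1,\dots,x_j)$, locally uniform in $(t,m)$. Since $V_j$ is continuous, the Arzelà–Ascoli theorem shows that its spatial derivatives up to order two are jointly continuous.

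For the last bound in (6.2), fix $a_1,a_2\in\mathbb R^n$ and consider
$$(x_1,x_2)\mapsto d^jV(t,m)[\delta_{x_1}-\delta_{a_1},\ \delta_{x_2}-\delta_{a_2},\ \delta_{x_3}-m,\dots,\delta_{x_j}-m]$$
on the unit cube centered at $(a_1,a_2)$. This function has the same mixed derivative $D_1D_2$ as $V_j$. On that cube, its first two directions have norms bounded independently of $a_1$, $a_2$ and $m$. By Proposition 4.2(iii) and symmetry, Lemma 2.2 applies with
$$A=C(T-t)^{-3/4}\prod_{i\ge3}\varrho_i .$$
Evaluating at the center completes the proof. ∎

## APPENDIX D. PROOFS FROM SECTIONS 7 AND 8

### D.1. PROOF OF THEOREM 7.1

*Existence.* Assume (Q). Propositions 5.3 and 6.1 apply on $[0,T]$. The function
$$\mathcal R(t,m)=\mathcal LV(t,m)+\int H\big(y,DV_1(t,m,y)\big)\,dm(y)+F(m)\tag{D.1}$$
is continuous for $t<T$. It is bounded by $C_{T'}(1+M(m))$ for $t\le T'<T$.

Fix $t<T$ and use (5.1) with $\theta=t+\eta$, for small $\eta>0$. The minimum may be restricted to controls bounded by a fixed large constant. Apply (3.6) to the time-independent function $V(t+\eta,\cdot)$. By the continuity and bounds in Proposition 6.1, the expression minimized in (5.1) equals
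$$V(t+\eta,m)+\eta\big(\mathcal LV(t,m)+F(m)\big)+\mathbb E\int_t^{t+\eta}\big(l(X,v_s)+DV_1(t,m,X)\cdot v_s\big)ds+o(\eta).$$
The remainder is uniform over these controls, because $\sup_{t\le s\le t+\eta}|X_s-X|\to0$ in $L^2$, uniformly in $v$.

The integral is minimized by the bounded control $H_p(X,DV_1(t,m,X))$. Hence
$$V(t,m)-V(t+\eta,m)=\eta\,\mathcal R(t,m)+o(\eta).$$
A continuous function with a continuous right derivative is $C^1$. Thus $\partial_tV=-\mathcal R$. Together with (6.2) and (6.3), this shows that $V$ is a classical solution.

*Verification and uniqueness.* Let $\Psi$ be any classical solution; (Q) is not assumed here. Put
$$\hat c(s,m,x)=H_p\big(x,D_y\delta\Psi(s,m,x)\big).$$
This function is admissible. The McKean–Vlasov equation (3.1) with $v_s=\hat c(s,m^v_s,X_s)$ has a unique strong solution on every $[t,T']$, by Picard iteration. Its drift is bounded, so it extends to time $T$. Denote the state by $X^*$ and its conditional laws by $m^*_s$.

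For any control $v$, apply (3.6) up to time $T'$, use (7.1), and let $T'\uparrow T$. Continuity and linear growth of $\Psi$ justify the limit. We find
$$J(t,X,v)-\Psi(t,m)=\mathbb E\int_t^T\Gamma\big(X_s,v_s,D_y\delta\Psi(s,m^v_s,X_s)\big)ds .\tag{D.2}$$
By (4.1), the right side is nonnegative, and it vanishes exactly for the feedback $\hat c$. Therefore $\Psi=V$, and $\hat c$ gives the unique optimal control.

*Necessity of (Q).* Keep the same $\Psi$. Since $\Psi=V$, the first part of Proposition 5.3 and (6.3) apply near $T$. Away from $T$ we use admissibility. Together they show that $\hat c(s,\cdot,\cdot)$ is Lipschitz with constant $C(T-s)^{-3/4}$ for all $s\in[0,T)$.

For fixed $b$, the function $z(s)=\mathbb E^1|X_s-X^*_s|$ dominates $W_1(m_s^v,m^*_s)$. It satisfies
$$z(s)\le\int_t^T\mathbb E^1|v_r-\hat c(r,m^v_r,X_r)|\,dr+C\int_t^s(T-r)^{-3/4}z(r)\,dr .$$
The weight $(T-r)^{-3/4}$ is integrable. Gronwall's lemma, (D.2) and (4.1) give
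$$\mathbb E^0\sup_sW_1^2(m^v_s,m^*_s)\le C\big(J(t,X,v)-V(t,m)\big),$$
with $C$ independent of $t$, $X$ and $v$. The triangle inequality yields (Q). ∎

### D.2. PROOF OF THEOREM 8.1

*Existence.* Extend $V$ to nonzero finite positive measures $\mu$ with finite second moment by
$$\widehat V(t,\mu)=\mu(\mathbb R^n)\,V\big(t,\mu/\mu(\mathbb R^n)\big),$$
and extend $F$ in the same way. Let $\widehat V_j$ be the $j$-th derivative in the directions $\delta_{x_1},\dots,\delta_{x_j}$. It is symmetric, and homogeneous of degree $1-j$ in $\mu$. At a probability measure, the chain rule gives
$$\begin{aligned}
\widehat V_1(x)&=V+V_1(x)=U(x),\\
\widehat V_2(x,y)&=V_2(x,y),\\
\widehat V_3(x,y,z)&=V_3(x,y,z)-V_2(x,y)-V_2(x,z)-V_2(y,z).
\end{aligned}\tag{D.3}$$
Likewise $\widehat F_1=f$. The kernels $\widehat V_2$ and $\widehat V_3$ are versions of $\delta U$ and $\delta^2U$.

Consider
$$\begin{aligned}
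\widehat{\mathcal R}(t,\mu)={}&\widehat F(\mu)+\int\Big(H\big(y,D\widehat V_1(y)\big)+\tfrac12\operatorname{tr}\big(aD^2\widehat V_1(y)\big)\Big)d\mu(y)\\
&+\tfrac{\beta^2}2\iint\operatorname{tr}\big(D_yD_z\widehat V_2(y,z)\big)\,d\mu(y)\,d\mu(z).
\end{aligned}$$
Every term is homogeneous of degree one, and $\widehat{\mathcal R}=\mathcal R$ on probability measures. Theorem 7.1 therefore gives, for $t<t'<T$,
$$\widehat V(t,\mu)-\widehat V(t',\mu)=\int_t^{t'}\widehat{\mathcal R}(s,\mu)\,ds .\tag{D.4}$$

Take $\mu=m+\eta\delta_x$ and differentiate at $\eta=0^+$. For $j=1,2$,
$$\widehat V_j(m+\eta\delta_x,\cdot)-\widehat V_j(m,\cdot)=\int_0^\eta\widehat V_{j+1}(m+\eta'\delta_x,\cdot,x)\,d\eta' .$$
By (D.3) and Proposition 6.1, this identity can be differentiated twice in space. The bounds (6.2) justify differentiation under the integrals in $\widehat{\mathcal R}$ and in (D.4). Using symmetry, we get
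$$\partial_\eta\widehat{\mathcal R}\big|_{\eta=0}=\mathcal LU+H(x,D_xU)+f+\int D_y\delta U(t,m,x,y)\cdot H_p\big(y,D_xU(t,m,y)\big)\,dm(y).$$
This expression is jointly continuous, and bounded by $C_{T'}(1+|x|+M(m))$ for $t\le T'$. Hence (D.4) shows that $U$ is $C^1$ in $t$ and satisfies the equation in (8.1).

Proposition 6.1 and (6.3) give the terminal condition, the remaining requirements of $\mathcal S$, and the admissibility of $D_xU$.

*Uniqueness.* Let $\widetilde U$ be another classical solution. Choose $R$ larger than $\|D_xU\|_\infty$, $\|D_x\widetilde U\|_\infty$ and $1+\sup_\theta K_0(V(\theta,\cdot))$. Let $\delta$ be given by Proposition 4.2 for this $R$, uniformly over the functionals $V(\theta,\cdot)$.

Suppose $\widetilde U=U$ at a time $\theta$, as is the case for $\theta=T$. Fix $m$ and $t\in[(\theta-\delta)^+,\theta)$. Let $(m_s)$ be the McKean–Vlasov flow from $m$ with the admissible drift $H_p(x,D_x\widetilde U)$. Put $p_s=D_x\widetilde U(s,m_s,\cdot)$. By (3.6) and (8.1),
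$$\widetilde U(s,m_s,\cdot)=\mathbb E_s\Big[S_{s,\theta}U(\theta,m_\theta,\cdot)+\int_s^\theta S_{s,r}\big(H(\cdot,p_r)+f(m_r,\cdot)\big)dr\Big].\tag{D.5}$$
When $\theta=T$, we first stop at $T'<T$ and then pass to the limit, using continuity and linear growth.

Up to constants in $x$, we have $U(\theta,m,\cdot)=V'(\theta,m)$ and $f(m,\cdot)=F'(m)$. Taking the gradient of (D.5) shows that $p$ solves (4.3) with $\Phi=V(\theta,\cdot)$.

The same argument applies to $U$. By uniqueness in Proposition 4.2, the two solutions produce the same field $p$ and the same flow $(m_s)$. Formula (D.5) at $s=t$ then gives $\widetilde U(t,m,\cdot)=U(t,m,\cdot)$. Finitely many steps cover $[0,T]$. ∎

## REFERENCES

[1] M. Bansil, A. R. Mészáros, C. Mou, *Global well-posedness of displacement monotone degenerate mean field games master equations*, SIAM J. Control Optim. 63 (2025).

[2] A. Bensoussan, P. J. Graber, S. C. P. Yam, *Control on Hilbert spaces and mean field control: the common noise case*, arXiv:2502.07051.

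[3] A. Bensoussan, Z. Huang, S. Tang, S. C. P. Yam, *Degenerate mean field type control with linear and unbounded diffusion, and their associated equations*, arXiv:2311.09138.

[4] J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[5] A. Briani, P. Cardaliaguet, *Stable solutions in potential mean field game systems*, NoDEA 25 (2018).

[6] P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions, *The Master Equation and the Convergence Problem in Mean Field Games*, Princeton University Press, 2019.

[7] P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos, P. E. Souganidis, *Sharp convergence rates for mean field control in the region of strong regularity*, arXiv:2312.11373.

[8] P. Cardaliaguet, P. E. Souganidis, *Regularity of the value function and quantitative propagation of chaos for mean field control problems*, arXiv:2204.01314.

[9] R. Carmona, F. Delarue, *Probabilistic Theory of Mean Field Games with Applications*, Vols. I and II, Springer, 2018.

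[10] J.-F. Chassagneux, D. Crisan, F. Delarue, *A probabilistic approach to classical solutions of the master equation for large population equilibria*, Mem. Amer. Math. Soc. 280 (2022).

[11] P.-E. Chaudru de Raynal, N. Frikha, *From the backward Kolmogorov PDE on the Wasserstein space to propagation of chaos for McKean–Vlasov SDEs*, J. Math. Pures Appl. 156 (2021).

[12] M. F. Djete, M. Martini, *W-BSDEs with common noise: well-posedness, characterization, and consequences*, arXiv:2610.06593.

[13] H. Föllmer, *An entropy approach to the time reversal of diffusion processes*, Lecture Notes in Control and Information Sciences 69, Springer, 1985.

[14] W. Gangbo, A. R. Mészáros, *Global well-posedness of master equations for deterministic displacement convex potential mean field games*, Comm. Pure Appl. Math. 75 (2022).

[15] W. Gangbo, A. R. Mészáros, C. Mou, J. Zhang, *Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity*, Ann. Probab. 50 (2022).

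[16] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics 840, Springer, 1981.

[17] J. Jackson, A. R. Mészáros, *Unconditional well-posedness of the master equation for monotone mean field games of controls*, arXiv:2601.22845.

[18] M. Li, X. Liu, C. Mou, Z. Wu, *Master equations for mean field game of controls: a unification of weak solution notions*, arXiv:2609.16524.

[19] C. Mou, J. Zhang, *Wellposedness of second order master equations for mean field games with nonsmooth data*, Mem. Amer. Math. Soc. 302 (2024).

[20] A. Święch, L. Wessels, *Finite dimensional projections of HJB equations in the Wasserstein space*, arXiv:2408.07688.
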